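# Four Edges per Layer: Minimax Clustering Rates in Sparse Multilayer Degree-Corrected Stochastic Blockmodels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multilayer degree-corrected stochastic blockmodel, $L$ networks on $n$ vertices share their communities, while the degree corrections and connectivity matrices change from one network to the next. Agterberg, Lubberts and Arroyo showed that the misclustering error falls exponentially in $L$ when every layer has at least logarithmic degrees. We determine how far this extends. We assume a fixed number of balanced communities, degree corrections of comparable size, and bounded connectivity matrices whose smallest singular value is at least a small constant. For every $L$ and every sparsity level, we prove upper and lower bounds on the minimax error that match up to constants, including the constant in the exponent.

Let $m$ be the order of the expected number of edges in a layer. For small $m$, exponential improvement fails: throughout the range $\max\{n/m^2,1/m^4\}\ll L\le n/m^4$, the minimax error has order
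$$\frac{\log(Lm^2/n)}{Lm^2/n}+\frac{\log(Lm^4)}{Lm^4}.$$
The lower bound uses explicit degree corrections under which different partitions give the same joint law to any three edges. It requires both the degree corrections and the connectivity matrices to vary. When the number of edges per layer is prescribed, three edges do not suffice for any $L$, whereas four suffice once $L\gg n$.

## 1 Introduction

Community detection asks for a partition of the vertices of a network into groups with similar connection patterns. The stochastic blockmodel (Holland et al., 1983) is the standard statistical model for this task, and its degree-corrected version (Karrer and Newman, 2011) gives each vertex its own level of activity. When many networks are observed on the same vertices, one hopes that their number can compensate for the sparsity of each.

Agterberg, Lubberts and Arroyo (2025), henceforth ALA, studied the *multilayer degree-corrected stochastic blockmodel* (multilayer DCSBM), in which the layers share only their communities. Suppose edge probabilities have order $\rho$ and the communities are well separated. Their spectral method then has expected error $O(e^{-cLn\rho}+n^{-10})$, provided $n\rho\gtrsim\log n$ and $L\lesssim n^5$. They also argued that layer-specific degree corrections make the problem harder, and that some signal condition on each layer is unavoidable.

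This leaves open how sparse the layers can be, and whether the error always improves exponentially. The question is delicate because every layer brings more than $n$ new nuisance parameters, as in the problem of Neyman and Scott (1948).

We answer it for a fixed number of balanced communities, bounded degree heterogeneity and fixed community separation. The lower bounds require the separation constant to be small relative to the permitted heterogeneity. With $m=n^2\rho$, our contributions are the following.

- We prove a minimax lower bound for all $L$ and $\rho$ (Theorem 3.1). For $m\ll1$ it decays only polynomially in $L$ over a long range. The ratio of the largest to the smallest degree correction may be any constant above one.
- We construct an estimator attaining this bound (Theorem 3.2). Consistent clustering is possible exactly when $L\min\{n\rho,n^3\rho^2,n^8\rho^4\}\to\infty$.
- We show that the polynomial regime disappears if either the degree corrections or the connectivity matrices are common to all layers (Theorem 3.3).
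- We show that four edges per layer are necessary and sufficient when the number of edges is prescribed (Theorem 3.4).

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. The appendices contain the proofs.

### 1.1 Related Work

Exponential minimax rates are known for one network (Zhang and Zhou, 2016; Gao et al., 2018) and for multilayer models without degree corrections (Paul and Chen, 2016; Chen et al., 2022). Bhattacharyya and Chatterjee (2020) allow degree corrections shared by all layers. For varying connectivity matrices, Lei and Lin (2023) obtain consistency when $\sqrt L\,n\rho\gg\sqrt{\log(n+L)}$. Lei, Zhang and Zhu (2024) show that the statistical threshold in a two-block model is $Ln\rho\to\infty$, assuming $m\to\infty$, and give evidence for a computational barrier near the Lei–Lin condition. Agterberg (2026) proves related results for common subspaces. For $m\ge1$ our rate has the familiar form $e^{-\Theta(Ln\rho)}$. The new behavior occurs for $m<1$.

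The closest lower bound is Theorem 3.4 of ALA, which we discuss in Section 3.2. Park and Arroyo (2026) give a lower bound for mixed memberships that does not improve with $L$. It rests on a reparametrization that is unavailable for pure memberships.

The number four has a precedent in peer prediction. Kong (2020) estimates a squared $2\times2$ determinant from four samples, and our test statistic adapts that device. Aznag et al. (2026) show that no nontrivial mutual information has an unbiased estimator from three samples. Moment matching is an established source of lower bounds for grouped samples (Vandermeulen and Scott, 2015) and multi-reference alignment (Perry et al., 2019).

Our upper bound borrows estimation by pairwise tests (Le Cam, 1973; Birgé, 1983), reduced convex hulls (Bennett and Bredensteiner, 2000), the perceptron bound (Novikoff, 1962), and the sampling argument for packing numbers of Dudley (1978).

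### 1.2 Notation

For labelings $\sigma,\tau:[n]\to[K]$, the misclustering error is
$$\ell(\sigma,\tau)=\min_\pi\frac1n\#\{i:\sigma(i)\ne\pi(\tau(i))\},$$
where $\pi$ ranges over permutations of $[K]$. It satisfies the triangle inequality. Positive constants $c,C$ may change between lines and depend only on the constants $K,\kappa,\lambda$ introduced below. Throughout, $n$ exceeds a constant depending on these three.

We use the decreasing function $\varphi(x)=\log(e+x)/x$. For every $a>0$ there are $b,b'>0$ such that
$$s\le\min\{b\varphi(x),1/e\}\ \Longrightarrow\ xs\le a\log(1/s),\tag{1}$$
$$b'\varphi(x)\le s\le1\ \Longrightarrow\ xs\ge a\log(e/s).\tag{2}$$
For (1), bounded $x$ is immediate, and $\varphi(x)\le(e+x)^{-1/2}$ for large $x$. For (2), taking $b'\ge1$ gives $1/s\le x$, so $\log(e/s)\le2\log(e+x)$.

## 2 The Multilayer Degree-Corrected SBM

Fix $K\ge2$, $\kappa>1$ and $\lambda\in(0,1)$. Put $D=2\kappa^2$ and let $0<\rho\le1/(2D)$. Let $\mathcal Z$ be the set of labelings whose $K$ classes each have at least $n/(2K)$ vertices.

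**Definition 1.** We observe symmetric matrices $A^{(1)},\dots,A^{(L)}$ whose entries with $i\le j$ are independent Bernoulli variables with means
$$P^{(l)}_{ij}=\theta^{(l)}_i\theta^{(l)}_jB^{(l)}_{z(i)z(j)}.$$
The parameter space $\mathcal P$ requires $z\in\mathcal Z$ and, in every layer:

- $\theta_i^{(l)}/\sqrt\rho\in[1/\kappa,\kappa]$ for all $i$;
- $B^{(l)}$ is symmetric, with unit diagonal, entries in $[0,2]$, and smallest singular value at least $\lambda$.

Thus $P^{(l)}_{ij}\le D\rho\le1/2$, and the expected number of edges in a layer has order $m=n^2\rho$. We study
$$\mathcal R=\inf_{\hat z}\sup_{\mathcal P}\mathbb E\,\ell(\hat z,z).$$
Two effective sample sizes govern this risk:
$$M=L\min\{m,m^2\},\qquad N=L\min\{m,m^4\}.$$
For $m\le1$, they give the orders of the expected numbers of layers with two and with four edges.

### 2.1 Clustering by Listing and Testing

The estimator rests on two observations.

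- **Observation 1.** *Four edges can decide between two candidate partitions.* Two rows of $P^{(l)}$ are proportional exactly when their vertices share a community. A $2\times2$ minor detects this, but its sign can change between layers. A suitable product of two minors has a fixed sign.

Lemma B.2 turns this into a test between any two labelings. Given a set $\mathcal N\subset\mathcal Z$ of pairwise inequivalent labelings, run one test for each pair. Let $\operatorname{rad}(\sigma)$ be the largest distance $\ell(\sigma,\tau)$ to a labeling $\tau$ that beats $\sigma$, or zero if there is none. The *tournament winner* $\hat\sigma$ minimizes $\operatorname{rad}$. Since one of any two candidates beats the other,
$$\ell(\hat\sigma,\sigma)\le\operatorname{rad}(\sigma)\quad\text{for every }\sigma\in\mathcal N.\tag{3}$$

- **Observation 2.** *Two edges can reduce the candidates to a short list.* Layers with two edges estimate inner products between aggregated rows. In this geometry the communities are separated by a constant margin, and few partitions have that property.

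For a labeling $T$ and $L_1$ layers, define the $n\times n$ matrix
$$\widehat G(T)_{ii'}=\frac1{L_1n^2\rho^2}\sum_{l\le L_1}\mathbb I\{A^{(l)}\text{ has exactly two edges}\}\sum_{\substack{j,j':\,T(j)=T(j')\\ \{i,j\}\ne\{i',j'\}}}A^{(l)}_{ij}A^{(l)}_{i'j'}.$$
A probability vector on $[n]$ is *$k$-spread* if its entries are at most $1/k$. A *$k$-contrast* for $\sigma$ is a difference $\alpha-\alpha'$ of $k$-spread vectors, with $\alpha$ supported on one class of $\sigma$ and $\alpha'$ on another. Define $g>0$ by $9g^2=e^{-2D}\lambda^2/(2K^2\kappa^4)$.

**Algorithm 1.** *Input:* the layers, an integer $k$, and a family $\mathcal T$ of labelings.

1. Compute $\widehat G(T)$ for each $T\in\mathcal T$ from the first half of the layers.
2. List every $\sigma\in\mathcal Z$ for which some $T\in\mathcal T$ satisfies $\delta^\top\widehat G(T)\delta\ge2g^2$ for all $k$-contrasts $\delta$ of $\sigma$.
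3. Choose a maximal subset $\mathcal N$ of the list with pairwise distances $\ell\ge10K^2k/n$.
4. Return the tournament winner on $\mathcal N$, using the second half of the layers. If the list is empty, return any labeling.

## 3 Main Results

### 3.1 Minimax Error Rate and Perfect Clustering

For $a>0$, put
$$\Psi(a)=\min\big\{e^{-aN/n},\ \varphi(M/n)+\varphi(N)\big\}.$$

**Theorem 3.1 (Lower bound).** *For every $\kappa>1$ there is $\lambda_0(\kappa)>0$ such that, if $\lambda\le\lambda_0(\kappa)$, then $\mathcal R\ge c\,\Psi(C)$ for all $L$ and $\rho$.*

**Theorem 3.2 (Upper bound).** *For every $\kappa>1$ and $\lambda\in(0,1)$, we have $\mathcal R\le C\,\Psi(c)$ for all $L$ and $\rho$.*

**Corollary 3.1.** *Suppose $\lambda\le\lambda_0(\kappa)$, and let $n\to\infty$.*

1. *$\mathcal R\to0$ if and only if*
$$\rho\gg\max\Big\{\frac1{nL},\ \frac1{n^{3/2}L^{1/2}},\ \frac1{n^2L^{1/4}}\Big\}.$$
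2. *If $M\ge2n$ and $2\le N\le n$, then*
$$\mathcal R\asymp\frac{\log(M/n)}{M/n}+\frac{\log N}N.$$
3. *If $N\ge Cn\log n$, perfect clustering is possible with probability tending to one, uniformly over $\mathcal P$. If $N\le cn\log n$, every estimator has worst-case failure probability at least $1/4$.*

Part 1 says that $M/n\to\infty$ and $N\to\infty$. Parts 1 and 2 follow directly from the theorems. Part 3 follows from Markov's inequality and Step 2 of Appendix A.3.

**Example 1 (Polynomial improvement).** Let $m=n^{-1/4}$ and $L=n^a$. For $3/2<a\le2$, consistent clustering is possible, but the minimax error has order $n^{3/2}\log(n)/L$. For $a>2$, perfect clustering is possible.

### 3.2 The Cost of Layer-Specific Degree Corrections

The quantity $N$ matters only when both kinds of parameter vary.

**Theorem 3.3.** *Restrict $\mathcal P$ by either of the following conditions:*

- *(a) $\theta^{(l)}_i/\theta^{(l)}_j$ does not depend on $l$ whenever $z(i)=z(j)$;*
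- *(b) $B^{(l)}$ does not depend on $l$.*

*The minimax risk over the restricted space is at most $Ce^{-cM/n}$.*

Condition (a) covers common degree corrections and the ordinary multilayer blockmodel. In Example 1, either restriction permits perfect clustering for all $a>3/2$.

**Example 2 (The Lei–Lin condition is insufficient).** Let $L=n^5$ and $\rho=n^{-3.3}$, so that $\sqrt L\,n\rho=n^{0.2}$. Here $M/n=n^{1.4}$, and both restricted models can be clustered perfectly. But $N\to0$, so for $\lambda\le\lambda_0(\kappa)$ no estimator is uniformly consistent over $\mathcal P$.

ALA's Theorem 3.4 also exhibits inconsistency under a Lei–Lin type condition, with $L\lesssim n$. Its proof uses degree corrections with ratio $L$, under which each vertex has bounded expected degree summed over all layers. For bounded ratios, Theorem 3.2 gives consistency throughout the range of that theorem. Example 2 gives a separation with bounded ratios and diverging total degrees.

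The role of the fourth power is clearest when layer sizes are prescribed.

**Theorem 3.4 (Four edges per layer).** *Suppose instead that layer $l$ consists of $h$ independent draws of a pair $i\le j$, with probabilities proportional to $P^{(l)}_{ij}$ and parameters in $\mathcal P$.*

1. *If $h\le3$ and $\lambda\le\lambda_0(\kappa)$, the minimax risk is at least $c$ for every $L$.*
2. *If $h\ge4$, the minimax risk is at most $Ce^{-cL/n}$.*

### 3.3 Overview of the Proofs

**Step 1: A parity identity.** Take two communities with off-diagonal connectivity $\beta$. The number of crossing edges in a graph has the parity of the total degree in community 2. We tilt the law of the degree corrections so that moments of odd parity acquire a factor $1/\beta$. With at most three edges, only $\beta^0$ and $\beta^2$ remain. Choosing $\mathbb E\beta^2=1$ erases the partition.

**Step 2: Hiding a small set.** We move a fraction $s$ of the vertices between communities. Hiding one of about $1/s$ prescribed sets costs divergence $sN$, against entropy $\log(1/s)$. Hiding an arbitrary set costs $sN+s^2M$, against entropy $sn\log(1/s)$. These comparisons produce all three terms of $\Psi$.

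**Step 3: Matching the bound.** A tournament over all labelings attains the exponential term. Algorithm 1 attains the other two: once $s\gtrsim\varphi(M/n)$, its net has only polynomially many members in $1/s$.

## 4 Discussion

Under Definition 1, the exponential rate of ALA extends to layers with a constant expected number of edges. Below that level the two sources of heterogeneity can mask each other, and the minimax rate changes form.

With $K$ fixed, $m\ll1$ means that most layers are empty. Theorem 3.4 shows that the obstruction comes from the sizes of the nonempty layers. Remark A.1 shows that it also arises in large layers with many small communities.

Our estimator uses $\rho,\kappa,\lambda$ and takes exponential time. We do not obtain sharp constants, or the dependence on a vanishing $\lambda$ or a growing $\kappa$.

## Appendix A: Proof of the Minimax Lower Bound (Theorem 3.1)

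Fix a labeling $z^0$ whose classes have at least $\lfloor n/K\rfloor$ vertices. Call its first two classes $U$ and $V$. Let $k\ge1$ satisfy $s:=k/n\le s_0:=1/(64K^2)$. For a $k$-subset $S\subset U$, obtain $z^S\in\mathcal Z$ by moving $S$ to class 2. Any nonidentity permutation mismatches at least $\lfloor n/K\rfloor-2k\ge2k$ vertices, so
$$\ell(z^S,z^0)=s,\qquad \ell(z^S,z^{S'})=|S\triangle S'|/n.$$

We draw the parameters of the layers independently from a common prior. In each layer,
$$B=\begin{pmatrix}1&\beta\\ \beta&1\end{pmatrix}\oplus I_{K-2},\qquad \beta=\sqrt{1+\varepsilon\eta},\qquad \varepsilon\in\{-1,1\}.$$
Here $\eta\in(0,1/2)$ is a small constant depending only on $\kappa$. Since $|1-\beta|\ge\eta/3$, we may take $\lambda_0=\eta/4$. If strictly positive entries are required, as in ALA, perturb the zeros and use continuity of the risk.

Outside $U\cup V$, set $\theta_i=\sqrt\rho$. Edges not inside $U\cup V$ are then independent of the others and have a fixed law, so we ignore them. For a multigraph $H$ on $U\cup V$ with $|H|$ edges, write
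$$\mu(H)=\mathbb E\prod_{e\in H}P_e.$$
Every edge, including a loop, has two *ends*.

### A.1 Two Moment-Matching Constructions

Let $\nu$ be uniform on $[1,\kappa]$, with moments $\nu_j$. The monomials $1,t,\dots,t^6$ are linearly independent in $L^2(\nu)$. Hence there are polynomials $\chi,\chi_0$ with
$$\int t^j\chi\,d\nu=(-1)^j\nu_j,\qquad \int t^j\chi_0\,d\nu=\mathbb I\{j=0\},\qquad 0\le j\le6.$$
We write $\mathbb E_\varepsilon$ for the uniform average over the sign. Note that $\mathbb E_\varepsilon\beta^2=1$.

**Lemma A.1 (Prescribed sets).** *Let $S_1,\dots,S_J$ be disjoint $k$-subsets of $U$. There are admissible priors for $z^0$ and for each $z^{S}$, $S\in\{S_1,\dots,S_J\}$, such that $\mu_S(H)=\mu_0(H)$ whenever $|H|\le3$ or $H$ has no end in $S$.*

*Proof.* Divide $U\cup V$ into *cells*: $V$, the sets $S_1,\dots,S_J$, and the rest of $U$. Give each cell $X$ a factor $t_X$, and put $\theta_i=\sqrt\rho\,t_X$ on $X$. Let $\mathcal C$ be the collection of cells in class 2, so $\mathcal C=\{V\}$ or $\{V,S\}$. Relative to a uniform sign and independent $\nu$-distributed factors, use the density
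$$1+\Big(\frac1\beta-1\Big)\frac{1-\prod_{X\in\mathcal C}\chi(t_X)}2.\tag{4}$$
It is positive for small $\eta$, and it integrates to one because $\int\chi\,d\nu=1$. Integrating out $t_S$ turns the density for $z^S$ into that for $z^0$. This proves the claim when $H$ has no end in $S$.

Now let $|H|\le3$. Suppose $H$ has $d_X$ ends in cell $X$, has $j$ ends in class 2, and has $q$ edges between the classes. Then $q\equiv j\pmod 2$, and
$$\prod_{e\in H}P_e=\rho^{|H|}\beta^q\prod_Xt_X^{d_X}.$$
For fixed $\varepsilon$, integrating $\prod_Xt_X^{d_X}$ against (4) gives $\prod_X\nu_{d_X}$ when $j$ is even, and $\beta^{-1}\prod_X\nu_{d_X}$ when $j$ is odd. As $q\le3$, the remaining power of $\beta$ is $0$ or $2$. Therefore
$$\mu(H)=\rho^{|H|}\prod_X\nu_{d_X}$$
under every hypothesis. ∎

The reference prior above depends on the chosen sets. The next one does not.

**Lemma A.2 (Arbitrary sets).** *There are admissible priors for $z^0$ and for every $z^S$ such that $\mu_S(H)=\mu_0(H)$ in each of these cases:*

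- *(i) $H$ has no end in $S$;*
- *(ii) $|H|\le3$ and $H$ has exactly one end in $S$;*
- *(iii) $H$ is a single edge inside $S$.*

*Proof.* Let $a_0=1/(4\max_{[1,\kappa]}|\chi_0|)$, and define
$$w=1+\Big(\frac1\beta-1\Big)\frac{1-\chi(t)}2+a_0\varepsilon\chi_0(t),\qquad
\tilde w=1+\Big(\frac1\beta-1\Big)\frac{1+\chi(t)}2+\frac{a_0\varepsilon\chi_0(t)}\beta.$$
For small $\eta$, we have $w\ge1/2$, and $w$ is a probability density relative to a uniform sign and $\nu$. Draw $(\varepsilon,t)$ from it and put $u=\tilde w/w$. Then $u=1+O(\eta)$ uniformly, and
$$\mathbb Eu=\mathbb E_\varepsilon\frac{1+a_0\varepsilon}\beta=1-\frac{a_0\eta}2+O(\eta^2).$$
Consequently, for small $\eta$,
$$\mathbb Eu^2=2\mathbb Eu-1+\mathbb E(u-1)^2=1-a_0\eta+O(\eta^2)<1.$$
Let $\xi$ be independent and uniform on $\{1-b,1+b\}$, where $(1+b^2)\mathbb Eu^2=1$. Since $b=O(\sqrt\eta)$, we have $u\xi\in[1/\kappa,\kappa]$ for small $\eta$.

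Under $z^0$, set $\theta_i/\sqrt\rho$ equal to $1$ on $U$ and to $t$ on $V$. Under $z^S$, change its value on $S$ to $u\xi$. Case (i) is immediate, and case (iii) holds because $\mathbb E(u\xi)^2=1$.

In case (ii), let $H$ have $j$ ends in $V$. Let $q$ and $q'$ count its crossing edges under $z^0$ and $z^S$. Since $\mathbb E\xi=1$,
$$\frac{\mu_0(H)}{\rho^{|H|}}=\mathbb E_\varepsilon\Big[\beta^q\!\int t^jw\,d\nu\Big],\qquad
\frac{\mu_S(H)}{\rho^{|H|}}=\mathbb E_\varepsilon\Big[\beta^{q'}\!\int t^j\tilde w\,d\nu\Big].$$
Parity leaves the following possibilities.

| $j$ | $q$ | $\int t^jw\,d\nu$ | $q'$ | $\int t^j\tilde w\,d\nu$ |
|---|---|---|---|---|
| $0$ | $0$ | $1+a_0\varepsilon$ | $1$ | $(1+a_0\varepsilon)/\beta$ |
| odd | $1$ or $3$ | $\nu_j/\beta$ | $0$ or $2$ | $\nu_j$ |
| even, positive | $0$ or $2$ | $\nu_j$ | $1$ or $3$ | $\nu_j/\beta$ |

In each row, both expectations equal $\nu_j$. ∎

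### A.2 From Moments to Divergences

In both constructions, edge probabilities inside $U\cup V$ lie in $[\rho/D,D\rho]$. Let $Q_0,Q_S$ be the resulting laws of one layer.

**Lemma A.3.** *Let $m\le1$. Suppose every edge set $H$ with $\mu_S(H)\ne\mu_0(H)$ contains a member of a family $\mathcal M$ of sets with at most four edges. Then*
$$\mathrm{KL}(Q_S\|Q_0)\le C\sum_{H\in\mathcal M}\rho^{|H|}.$$

*Proof.* Let $\mathcal H$ be the family of edge sets whose moments differ. For any possible edge set $F$ of the layer, inclusion–exclusion gives
$$|Q_S(F)-Q_0(F)|\le\Delta_F:=\sum_{H\in\mathcal H,\ H\supseteq F}(D\rho)^{|H|}\le e^D(D\rho)^{|F|}.$$
Also $Q_0(F)\ge(\rho/D)^{|F|}(1-D\rho)^{n^2}\ge e^{-2D}(\rho/D)^{|F|}$. Bounding KL by the chi-square divergence,
$$\mathrm{KL}(Q_S\|Q_0)\le e^{3D}\sum_FD^{2|F|}\Delta_F=e^{3D}\sum_{H\in\mathcal H}(D'\rho)^{|H|},\qquad D'=(1+D^2)D.$$
The supersets of any $H_0\in\mathcal M$ contribute at most $e^{D'}(D'\rho)^{|H_0|}$ to the last sum. ∎

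For Lemma A.1, let $\mathcal M$ consist of the four-edge sets with an end in $S$. There are at most $kn^7$ of them. For Lemma A.2, add the two-edge sets with at least two ends in $S$, of which there are at most $2k^2n^2$. The divergences for all $L$ layers are therefore at most
$$C_1sN\quad\text{(prescribed sets)},\qquad C_1(sN+s^2M)\quad\text{(arbitrary sets)}.\tag{5}$$

When $m>1$, use instead the fixed parameters $\theta_i=\sqrt\rho$ and $\beta=\sqrt{1-\eta}$. At most $kn$ edge probabilities differ in each layer, and each contributes $O(\rho)$ to the divergence. The total is $O(sLm)$, so (5) holds in this case too.

### A.3 Completion of the Proof

**Step 1: Fano's inequality.** Suppose $J\ge4$ laws each have divergence at most $\frac14\log J$ from a reference law. Fano's inequality (Tsybakov, 2009, Chapter 2) says that any rule for identifying the law has average error probability at least $1-\frac14-\log2/\log J\ge\frac14$. If their labelings are pairwise at distance at least $s$, it follows that $\mathcal R\ge s/8$. Put $c_1=1/(32C_1)$.

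**Step 2: Prescribed sets.** The class $U$ contains at least $1/(2Ks)\ge s^{-1/2}$ disjoint $k$-sets. By (5), we obtain $\mathcal R\ge s/8$ whenever
$$sN\le c_1\log(1/s).\tag{6}$$
Taking $k=1$ also proves the negative statement in Corollary 3.1(3).

**Step 3: Arbitrary sets.** A random $k$-subset of $U$ shares at least $k/2$ elements with a given one with probability at most
$$2^k(k/|U|)^{k/2}\le(8Ks)^{k/2}\le s^{k/4}.$$
Greedy selection thus gives at least $s^{-k/4}\ge4$ sets whose pairwise symmetric differences have size at least $k$. By (5), we obtain $\mathcal R\ge s/8$ whenever
$$N/n\le c_1\log(1/s)\quad\text{and}\quad sM/n\le c_1\log(1/s).\tag{7}$$

**Step 4: Choice of $s$.** Let $s_*=b\Psi(1/c_1)$, with $b\le s_0$ a small constant.

If $s_*\ge1/n$, take $k=\lfloor ns_*\rfloor$. The first inequality in (7) holds because $s\le e^{-N/(c_1n)}$. Moreover, either $s\le2b\varphi(N)$ or $s\le2b\varphi(M/n)$. By (1), either (6) or (7) holds, so $\mathcal R\ge s_*/16$.

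If $s_*<1/n$, take $k=1$. When $N/n\le c_1\log n$, condition (6) gives $\mathcal R\ge1/(8n)\ge s_*/8$. Otherwise, compare $z^0$ with one prescribed alternative. The Bretagnolle–Huber inequality $\int\min(dQ,dQ')\ge\frac12e^{-\mathrm{KL}(Q'\|Q)}$ gives
$$\mathcal R\ge\frac1{4n}e^{-C_1N/n}\ge\frac14e^{-(C_1+1/c_1)N/n}.$$
In every case, $\mathcal R\ge c\Psi(C)$. ∎

**Remark A.1 (Many small communities).** Let $K$ be even and unbounded, with all classes of $z^0$ of a fixed size $q\ge256$, and let $4q^2\rho\le1$. Pair the communities, and use an independent copy of Lemma A.1 in each pair, with one prescribed vertex either moved or not. The divergence within each pair is $O(L\rho^4)$. The number of misclustered vertices is at least the sum of the corresponding numbers within pairs, each minimized over its own label permutation. The two-point bound therefore keeps the risk away from zero unless $L\rho^4\to\infty$. Here a layer has of order $n\rho$ edges, which may diverge.

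## Appendix B: Pairwise Tests and Exponential Upper Bounds

### B.1 Construction of the Tests

Fix $\sigma,\tau\in\mathcal Z$ with $d=\ell(\sigma,\tau)>0$. Call the sets $\sigma^{-1}(a)\cap\tau^{-1}(b)$ *blocks*. In each $\tau$-class $b$, mark a largest block, and let $\pi(b)$ be its $\sigma$-label. Marked blocks have at least $n/(2K^2)$ vertices.

If $\pi$ is a permutation, the unmarked blocks contain at least $dn$ vertices. Otherwise they contain a whole $\sigma$-class. In either case, some unmarked block has at least $dn/(2K^3)$ vertices. Let its labels be $(a,b)$, and put $a'=\pi(b)\ne a$.

With $\gamma=1/(4K^3)$, we can therefore choose pairwise disjoint sets $X_1,\dots,X_4,T_1,\dots,T_K$ such that:

- $|X_1|=\lceil\gamma dn\rceil$, and all the other sets have size $\lceil\gamma n\rceil$;
- $\sigma=a$ on $X_1\cup X_3$, $\sigma=a'$ on $X_2\cup X_4$, and $\sigma=r$ on $T_r$;
- $\tau=b$ on $X_1\cup X_2$.

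There is room because each $\sigma$-class contains at most three of these sets. Suppressing the layer index, define $p_1,\dots,p_4\in[0,D]^K$ by
$$p_{x,r}=\frac1{\rho|X_x||T_r|}\sum_{i\in X_x,\,j\in T_r}P_{ij}.$$
Replacing $P$ by $A$ gives unbiased estimates $\hat p_{x,r}$. They use disjoint sets of pairs and so are independent.

**Lemma B.1.** *Let $F$ be a fixed multilinear form in $h$ of the four vectors, and fix $\epsilon>0$. The average of $F(p)$ over the layers can be estimated within $\epsilon$, with failure probability at most*
$$2\exp(-c\,dL\min\{m,m^h\}),$$
*where $c$ may also depend on $F$ and $\epsilon$.*

*Proof.* Let $C_0\ge1$ be a large constant.

*Case $dm\le C_0$.* The variable $F(\hat p)$ is unbiased. Since $\mathbb E\hat p_{x,r}^2\le D^2+D/(\rho|X_x||T_r|)$,
$$\mathbb EF(\hat p)^2\le C\Big(1+\frac1{dm}\Big)\Big(1+\frac1m\Big)^{h-1}\le v:=\frac{C'}{d\min\{m,m^h\}}.$$
Replace $F(\hat p)$ by zero when its absolute value exceeds $2v/\epsilon$. This changes its mean by at most $\epsilon/2$. By Bernstein's inequality, the average of the truncated variables is within $\epsilon/2$ of its mean, except with probability $2e^{-cL/v}$.

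*Case $dm>C_0$.* Apply Bernstein's inequality to the $4K$ edge counts of one layer. It gives $|F(\hat p)-F(p)|\le\epsilon/2$, except with probability $8Ke^{-cdm}$. Clip $F(\hat p)$ to $[-F_*,F_*]$, where $F_*$ bounds $|F|$ on $[0,D]^{4K}$, and average. The error exceeds $\epsilon$ only if a fraction at least $\epsilon'=\epsilon/(4F_*)$ of the layers fail. For large $C_0$, this has probability at most
$$2^L(8Ke^{-cdm})^{\epsilon'L}\le e^{-c'Ldm}.\qquad∎$$

**Lemma B.2.** *There are a constant $c_0>0$ and a test between $\sigma$ and $\tau$ with the following property. If one of them is within distance $c_0d$ of $z$, it loses with probability at most $2e^{-cdN}$.*

*Proof.* Consider the multilinear form
$$f=\langle p_1,p_3\rangle\langle p_2,p_4\rangle-\langle p_1,p_4\rangle\langle p_2,p_3\rangle.\tag{8}$$
If $z=\tau$, then $p_1$ and $p_2$ are proportional, so $f=0$.

Suppose $z=\sigma$. Write $\bar\theta_X$ for the average of $\theta_i/\sqrt\rho$ over $X$. Let $v_a$ be row $a$ of $B\operatorname{diag}(\bar\theta_{T_1},\dots,\bar\theta_{T_K})$, a matrix with smallest singular value at least $\lambda/\kappa$. Then $p_x=\bar\theta_{X_x}v_a$ for $x=1,3$, and $p_x=\bar\theta_{X_x}v_{a'}$ for $x=2,4$. Hence
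$$f=\Big(\prod_{x=1}^4\bar\theta_{X_x}\Big)\big(\|v_a\|^2\|v_{a'}\|^2-\langle v_a,v_{a'}\rangle^2\big)\ge f_0:=\lambda^4/\kappa^8.$$

Now suppose $z$ is only within $c_0d$ of one candidate. After relabeling, they disagree on a fraction at most $c_0/\gamma$ of each chosen set. Replacing $z$ by that candidate, with $\theta$ and $B$ unchanged, alters each $p_{x,r}$ by at most $2Dc_0/\gamma$. For small $c_0$, this alters $f$ by at most $f_0/4$.

Estimate the layer average of $f$ within $f_0/8$ by Lemma B.1. Declare $\sigma$ the winner if the estimate exceeds $f_0/2$, and $\tau$ otherwise. ∎

**Lemma B.3.** *Suppose the true labeling loses to any labeling at distance $k/n$ with probability at most $2e^{-xk}$. Then the tournament over all of $\mathcal Z$, taken up to relabeling, has risk at most $Ce^{-x/2}$.*

*Proof.* We may assume $x\ge1$. At most $(eKn/k)^k$ candidates lie at distance $k/n$. This number is at most $e^{xk/2}$ when $k\ge eKne^{-x/2}$. By (3), the risk is at most
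$$eKe^{-x/2}+2\sum_{k\ge1}e^{-xk/2}\le Ce^{-x/2}.\qquad∎$$

Together, Lemmas B.2 and B.3 give
$$\mathcal R\le Ce^{-cN/n}.\tag{9}$$

### B.2 Proof of Theorem 3.3

By Lemma B.3, it suffices to test $z=\sigma$ against $z=\tau$ with error probability $Ce^{-cdM}$. A larger constant prefactor changes only the constant in that lemma. Lemma B.1 with $h=2$ estimates averages of bilinear forms with this failure probability.

Under (a), replace each inner product in (8) by its layer average. If $z=\tau$, then $p_1^{(l)}$ is the same multiple of $p_2^{(l)}$ in every layer, so the result is zero. If $z=\sigma$, write $\theta_i^{(l)}=\theta_i^{(1)}t^{(l)}_{z(i)}$, where $t^{(l)}_r\ge\kappa^{-2}$. The result is $\prod_x\bar\theta^{(1)}_{X_x}$ times the determinant of the average Gram matrix of $t_a^{(l)}v_a^{(l)}$ and $t_{a'}^{(l)}v_{a'}^{(l)}$. Each Gram matrix has smallest eigenvalue at least $\lambda^2/\kappa^6$, and so does their average. Estimating the four averages to a small constant accuracy therefore gives the test.

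Under (b), average the minors $p_{1,r}p_{2,r'}-p_{1,r'}p_{2,r}$. They all vanish if $z=\tau$. If $z=\sigma$, each equals $B_{ar}B_{a'r'}-B_{ar'}B_{a'r}$ times a factor of at least $\kappa^{-4}$. By the Cauchy–Binet formula, one of these minors of $B$ has absolute value at least $\lambda^2/K$. Thresholding the largest estimated absolute average gives the test. ∎

### B.3 Proof of Theorem 3.4

Write $Z=\sum_{i\le j}P_{ij}$.

For $h\le3$, take the priors of Lemma A.1 for $z^0$ and one set $S$ of size $\lfloor s_0n\rfloor$. Reweight each prior by $Z^h/\mathbb EZ^h$. A layer then equals $(e_1,\dots,e_h)$ with probability
$$\mathbb E[P_{e_1}\cdots P_{e_h}]\big/\mathbb EZ^h,$$
where expectations refer to the original prior. The numerators agree under the two hypotheses by Lemma A.1. So do the denominators, which are the sums of the numerators. The data therefore have identical laws for every $L$, and the risk is at least $|S|/(2n)$.

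For $h\ge4$, use the first four draws and set
$$\hat p_{x,r}=\frac{n^2}{|X_x||T_r|}\,\mathbb I\{\text{draw }x\text{ joins }X_x\text{ to }T_r\}.$$
The four vectors are independent, with means $\omega p_x$, where $\omega=n^2\rho/Z\in[1/D,2K\kappa^2]$. Their second moments are at most $C/d$ for $x=1$ and at most $C$ otherwise. Thus $f(\hat p)$ has mean $\omega^4f(p)$ and second moment at most $C/d$. The truncation argument of Lemma B.1 gives a test with error probability $2e^{-cdL}$, and Lemma B.3 applies. ∎

## Appendix C: Proof of the Upper Bound (Theorem 3.2)

### C.1 Few Partitions Have a Margin

We use Novikoff's theorem in the following form. Suppose finitely many vectors $y_i$ have norm at most $R$, and signs $e_i$ satisfy $e_i\langle w,y_i\rangle\ge\gamma'>0$. Then some sum $v$ of at most $R^2\|w\|^2/\gamma'^2$ of the vectors $e_iy_i$, with repetition allowed, satisfies $e_i\langle v,y_i\rangle>0$ for all $i$.

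**Lemma C.1.** *Let $x_1,\dots,x_n$ be Euclidean vectors of norm at most $D$, and let $1\le k\le n/(2K)$. Call $\sigma\in\mathcal Z$ separated if $\|\sum_i\delta_ix_i\|\ge g$ for all its $k$-contrasts $\delta$. Any family of separated labelings with pairwise Hamming distances at least $10K^2k$ has at most $(Cn/k)^C$ members.*

*Proof.* Fix a separated $\sigma$ and labels $a<b$. The $k$-spread averages of the $x_i$ over these two classes form compact convex sets at distance at least $g$. Hence there are a unit vector $w$ and $|t|\le D$ such that $\langle w,\cdot\rangle-t$ is at least $g/2$ on the first set and at most $-g/2$ on the second.

Fewer than $k$ vertices in each class violate the corresponding inequality, since otherwise the average of $k$ violators would violate it. Let $E_\sigma$ collect these vertices over all pairs $a<b$. Then $|E_\sigma|\le K^2k$.

Let the family have $J\ge2$ members. Sample $h=\lceil9(n/k)\log J\rceil$ vertices uniformly with replacement, and put $u=K^2kh/n$. By Chernoff's bounds, a given $E_\sigma$ is hit more than $2u$ times with probability at most $e^{-u/3}$. The disagreement set of a given pair is hit at most $5u$ times with probability at most $e^{-u}$. As $u\ge9\log J$, some sample avoids all these events. Fix that sample. Any two members $\sigma,\tau$ then disagree at a sampled vertex outside $E_\sigma\cup E_\tau$.

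For each $\sigma$ and $a<b$, apply Novikoff's theorem to the sampled vertices of these two classes outside $E_\sigma$. Use $y_i=(x_i,D)$, the separating vector $(w,-t/D)$, and positive signs on class $a$. We obtain a signed sum of at most $16D^2/g^2$ sampled vectors that classifies all these vertices correctly.

The resulting tuple of sums differs between any two members. Indeed, if $\sigma(i)=a$ and $\tau(i)=b$ at a sampled vertex outside $E_\sigma\cup E_\tau$, their sums for $\{a,b\}$ have inner products of opposite sign with $y_i$.

Counting tuples gives $J\le(2h+1)^W$, where $W=16K^2D^2/g^2$. Thus
$$J^{1/W}\le C(n/k)\log J\le2WC(n/k)J^{1/(2W)},$$
which proves the claim. ∎

### C.2 Analysis of Algorithm 1

Put $c_2=g/(2D\sqrt K)$ and $C_3=10K^2(1+1/c_0)$.

**Lemma C.2.** *Let $m\le1$ and $s=k/n\le1/(2K)$. Let $\mathcal T$ be nonrandom and contain a labeling within distance $c_2$ of $z$. If, for a sufficiently large constant $C_2$,*
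$$Ms^2\ge C_2\big(k\log(e/s)+\log|\mathcal T|\big),\qquad Ns\ge C_2\log(e/s),\tag{10}$$
*then Algorithm 1 has error at most $C_3s$, except with probability $C(e^{-cMs^2}+e^{-cNs})$.*

*Proof.* Since $L\ge N\ge C_2$, each half contains at least $L/3$ layers.

**Step 1: Population geometry.** Let $w_l=\prod_{i\le j}(1-P^{(l)}_{ij})\in[e^{-2D},1]$, and define
$$G(T)_{ii'}=\frac1{L_1n^2\rho^2}\sum_{l\le L_1}w_l\sum_{T(j)=T(j')}P^{(l)}_{ij}P^{(l)}_{i'j'}.$$
For any vector $\delta$,
$$\delta^\top G(T)\delta=\frac1{L_1}\sum_{l\le L_1}w_l\sum_{r=1}^K\Big(\frac1{n\rho}\sum_i\sum_{j:T(j)=r}\delta_iP^{(l)}_{ij}\Big)^2.\tag{11}$$
Let $x_i$ have coordinates $\sqrt{w_l/(L_1n)}\,P^{(l)}_{ij}/\rho$, indexed by $(l,j)$. Then $\|x_i\|\le D$, and Cauchy–Schwarz gives
$$\delta^\top G(T)\delta\le\Big\|\sum_i\delta_ix_i\Big\|^2\quad\text{for every }T.\tag{12}$$

Let $\delta$ be a contrast between classes $a,a'$ of $z$. For $T=z$, the bracket in (11) equals $(yB_{ar}-y'B_{a'r})t_r$, where $y,y'\ge1/\kappa$ do not depend on $r$, and $t_r\ge1/(2K\kappa)$. Therefore
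$$\delta^\top G(z)\delta\ge e^{-2D}\lambda^2/(2K^2\kappa^4)=9g^2.$$
If $\ell(T,z)\le c_2$, then after relabeling each bracket changes by at most $2Dc_2$. The square root of (11) changes by at most $g$, so
$$\delta^\top G(T)\delta\ge4g^2.\tag{13}$$

**Step 2: Concentration.** A layer consists of exactly two given distinct edges $e,e'$ with probability $w_lP_eP_{e'}/((1-P_e)(1-P_{e'}))$. The condition $\{i,j\}\ne\{i',j'\}$ removes at most $n$ pairs $(j,j')$. Since $\rho\le n^{-2}$, every entry of $\mathbb E\widehat G(T)-G(T)$ is $O(1/n)$.

Let $\alpha,\alpha'$ be uniform on two $k$-sets. Then $L_1m^2s^2\,\alpha^\top\widehat G(T)\alpha'$ is a sum of $L_1$ independent variables. Each lies in $[0,8]$, because two edges have eight orderings and orientations, and each has mean at most $D^2m^2s^2$. Bernstein's inequality gives
$$|\alpha^\top(\widehat G(T)-G(T))\alpha'|\le g^2/4,\tag{14}$$
except with probability $2e^{-cMs^2}$.

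There are at most $|\mathcal T|(e/s)^{2k}$ choices of $T,\alpha,\alpha'$. By (10), inequality (14) holds for all of them, except with probability $2e^{-cMs^2/2}$. It then holds for all $k$-spread vectors, which are convex combinations of uniform distributions on $k$-sets.

On this event, the quadratic form of every contrast is estimated within $g^2$. By (13), the list contains $z$. By (12), every member of the list is separated. Lemma C.1 gives $|\mathcal N|\le(C/s)^C$, and maximality gives some $z^\circ\in\mathcal N$ within $10K^2s$ of $z$.

**Step 3: Selection.** Condition on the first half of the layers. By Lemma B.2, a candidate at distance at least $10K^2s/c_0$ from $z^\circ$ beats it with probability at most $2e^{-cNs}$. By (10) and a union bound, none does so except with probability $2e^{-cNs/2}$. Now (3) and the triangle inequality bound the error by $C_3s$. ∎

### C.3 Completion of the Proof

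Put $r=\varphi(M/n)+\varphi(N)$. In view of (9), it remains to show $\mathcal R\le Cr$.

If $m>1$, then $M=N$, and (9) already implies this. If $N>C_4n\log n$ for a large constant $C_4$, then
$$e^{-cN/n}\le n^{-1}e^{-cN/(2n)}\le C/N,$$
and (9) again suffices. We may therefore assume $m\le1$ and $N\le C_4n\log n$, which gives $r\ge c/n$. We may also assume that $r$ is below a small constant, since $\mathcal R\le1$. Then $M/n$ and $N$ are as large as we require.

Split the layers into two nearly equal parts. On the first, run Algorithm 1 with
$$\mathcal T=\mathcal Z,\qquad k=\big\lfloor n\min\{c_2/C_3,1/(2K)\}\big\rfloor.$$
Since $\log|\mathcal Z|\le n\log K$, condition (10) holds. The output $\hat\sigma_1$ is within $c_2$ of $z$, except with probability $Ce^{-cN}\le Cr$.

On the second part, run Algorithm 1 with $\mathcal T=\{\hat\sigma_1\}$ and $k=\lceil brn\rceil$, where $b$ is a large constant. Then $s=k/n\le Cr$, and $s\le1/(2K)$ because $r$ is small. By (2), both $Ms/n$ and $Ns$ exceed a large multiple of $\log(e/s)$.

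Conditionally on a successful first run, Lemma C.2 therefore applies, and its failure probability is at most $Cs$. The expected error is at most $C_3s+Cs+Cr\le C'r$. ∎
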